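# EXACT DIMENSION BOUNDS FOR GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES WITH NONCOMPACT VALUES

Claude

*Autonomous unpublished manuscript*

Tian (1993) asserts that, for the generalized quasi-variational-like inequality problem with an upper semi-continuous, closed and contractible valued correspondence, compactness of the range can be replaced by the existence of a compact convex set $D$ meeting every value. We show that this fails on a square, and we determine what is true. Let the domain $X$ be a compact convex set in a Banach space, and let every value meet $D$ in a set that is $k$-connected in the $UV$ sense. Under continuity and diagonal quasi-concavity conditions of Tian's type, a solution is guaranteed exactly when $\dim X\le k+2$. For the generalized quasi-variational inequality problem the exact bound is $k+3$. For the generalized variational inequality problem it is also $k+3$, except that a solution always exists on a polytope.

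**1. Introduction.** Existence theorems for variational inequalities with a nonconvex valued correspondence $F\colon X\to 2^Y$ usually require compact values. This is so in the work of Saigal [14], Chan and Pang [2], and Yao [19] on contractible values. It is also so in the later extensions of Lin and Park [12] and Latif and Ben-El-Mechaiekh [11]. Coercivity conditions, such as those of Tian and Zhou [17] and Cotrina, Hantoute and Svensson [3], relax the compactness of $X$.

Tian [16, Theorems 3 and 6] proposed to relax the compactness of $Y$ as well. He allows closed contractible values and asks only that one compact convex set $D$ meet them all. His proof treats the truncated values $F(x)\cap D$ as contractible, which they need not be. We show that the conclusion itself can fail, with $X=[-1,1]^2$ and $Y=\mathbb R^2$.

This raises the question of how much must be assumed about $F(x)\cap D$. We measure it by an integer $k\ge -1$, the order of connectedness of these sets. Tian's assumption is the case $k=-1$. For u.s.c. correspondences with closed contractible values on a compact convex set $X$, and with the conditions on the other data given in §2, the answer is as follows.

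| Problem | Always solvable on $X$ if and only if |
|---|---|
| generalized (quasi-)variational-like inequality | $\dim X\le k+2$ |
| generalized quasi-variational inequality | $\dim X\le k+3$ |
| generalized variational inequality | $\dim X\le k+3$ or $X$ is a polytope |

The counterexamples are constructed on every excluded set $X$, including all infinite dimensional ones.

The closest earlier existence results known to us are the fixed point theorems of Gutev [7] and Valov [18] for compact values with a finite order of connectedness. Applied to $F(x)\cap D$, theorems of this type reach dimension $k+1$. No argument using the truncated correspondence alone can go further (Remark 3). We gain one or two dimensions by using the contractibility of the whole values, which may be unbounded. Our tools are a continuous selection argument like that of [16] and approximation over the skeleta of a triangulation. The latter technique is standard (cf. [6]), and the idea of using different correspondences on different skeleta comes from Shchepin and Brodsky [15] (see also [1]).

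**2. Notation and definitions.** Throughout, $X$ is a nonempty norm-compact convex subset of a real Banach space $E$ with dual $E'$. The set $Y$ is a nonempty convex subset of a normed space, with the relative norm topology. The dimension of a convex set is that of its affine hull and may be infinite. We write $|\cdot|$ for a Euclidean norm, and $k\ge-1$ is an integer.

A correspondence $F\colon X\to2^Y$ is *upper semi-continuous* (u.s.c.) if $\{x: F(x)\subset U\}$ is open whenever $U$ is open. It is *lower semi-continuous* (l.s.c.) if $\{x:F(x)\cap U\ne\varnothing\}$ is open whenever $U$ is open, and *continuous* if it is both. We call $F$ *admissible* if it is u.s.c. with nonempty closed contractible values.

A nonempty closed set $A\subset Y$ is $UV^k$ if every open $U\supset A$ contains an open $V\supset A$ such that, for $0\le j\le k$, each continuous map $S^j\to V$ extends to a continuous map of the $(j+1)$-ball into $U$. Thus $UV^{-1}$ just means nonempty. Our truncation condition is

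$(T_k)$ *There is a compact convex set $D\subset Y$ such that $G(x)=F(x)\cap D$ is $UV^k$ for all $x\in X$.*

If $F$ is admissible, then $G$ is u.s.c. and compact valued.

Let $K\colon X\to 2^X$, $\phi\colon X\times Y\times X\to\mathbb R\cup\{\pm\infty\}$ and $\gamma\in\mathbb R$. The general problem is to find
$$x^*\in K(x^*),\quad y^*\in F(x^*)\quad\text{with}\quad \phi(x^*,y^*,z)\le\gamma\ \text{ for all } z\in K(x^*).\tag{1}$$
We call the pair $(K,\phi)$ *regular* if

(i) $K$ is continuous with nonempty closed convex values;

(ii) $\phi$ is $\gamma$-diagonally quasi-concave in $z$, that is, $\min_i\phi(x,y,z_i)\le\gamma$ whenever $x\in\operatorname{co}\{z_1,\dots,z_m\}$ and $y\in Y$;

(iii) either $\phi$ is l.s.c., or $\phi$ is l.s.c. in $(x,y)$ and all the sets $\{x:z\in K(x)\}$ are open.

The two alternatives in (iii) correspond to Theorems 1 and 2 of [16].

The *generalized quasi-variational-like inequality problem* (GQVLIP) is (1) with $\gamma=0$ and $\phi=-\langle\theta(x,y),\pi(z,x)\rangle$, where $\theta$ takes values in $E'$ and $\pi$ in $E$. The *generalized quasi-variational inequality problem* (GQVIP) is the case $Y\subset E'$, $\theta(x,y)=y$, $\pi(z,x)=z-x$. When $K(x)\equiv X$, these are called the GVLIP and the GVIP, respectively.

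Besides the Brouwer degree, we use the following known results. Here *acyclic* means that the reduced rational Čech cohomology vanishes.

- A continuous map from a closed subset of a metric space into a convex subset of a normed space extends continuously to the whole space, with values in that convex set (Dugundji [4]).
- An l.s.c. correspondence from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph (Michael [13]).
- A u.s.c. correspondence of a compact convex subset of a normed space into itself, with nonempty compact acyclic values, has a fixed point (Eilenberg and Montgomery [5]).
- The reduced Čech cohomology of a compact $UV^k$ set vanishes in degrees at most $k$ (see Lacher [10]).

We now prove five lemmas. The first three serve the existence theorems and the last two the counterexamples.

LEMMA 1. *Let $A\subset Y$ be nonempty and closed.*

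(a) *If $A$ is contractible, every open $U\supset A$ contains an open $V\supset A$ whose inclusion into $U$ is null-homotopic. In particular, $A$ is $UV^k$ for every $k$.*

(b) *If $A$ is a $k$-connected retract of one of its neighborhoods, then $A$ is $UV^k$.*

PROOF. (a) Extend a contraction of $A$ by the identity on $Y\times\{0\}$ and by a constant on $Y\times\{1\}$. By Dugundji's theorem it extends further to $H\colon Y\times[0,1]\to Y$. Take $V=\{y:H(\{y\}\times[0,1])\subset U\}$.

(b) Let $r$ retract an open neighborhood onto $A$, and let $V$ consist of the points $y$ of that neighborhood with $[y,r(y)]\subset U$. The inclusion $V\to U$ is homotopic to a map into $A$. □

For a simplicial complex $P$, let $|P|$ be its underlying set and $P^j$ the union of its simplices of dimension at most $j$.

LEMMA 2. *Let $W\subset\mathbb R^n$ be nonempty and compact, $n\geq1$, and $-1\le q\le n$. Let $A_0\subset\dots\subset A_q$ be u.s.c. correspondences from $W$ to $Y$ such that $A_j$ has $UV^{j-1}$ values. For $c\in W$, let $O(c)\ni c$ be open in $\mathbb R^n$ and let $U_j(c)\supset A_j(c)$ be open in $Y$.*

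*Then there are a complex $P$, formed by finitely many $n$-simplices of a triangulation of $\mathbb R^n$ and their faces, and a continuous $f\colon P^q\to Y$ such that $W\subset\operatorname{int}|P|$ and, for each simplex $\sigma$ of $P$, some $c\in W$ satisfies*
$$\sigma\subset O(c),\qquad f(\sigma\cap P^j)\subset U_j(c)\quad(0\le j\le q).\tag{2}$$

PROOF. Shrink $O(c)$ so that $A_j(x)\subset U_j(c)$ for all $x\in O(c)\cap W$ and all $j$. Choose a finite set $C\subset W$ and $\delta>0$ so that each open ball $B(x,2\delta)$, $x\in W$, lies in some $O(c)$ with $c\in C$.

We use induction on $q$. For $q=-1$, triangulate $\mathbb R^n$ with mesh less than $\delta$ and take the $n$-simplices that meet $W$.

Let $q\ge0$. For $x\in W$ put
$$U'_j(x)=\bigcap\{U_j(c):c\in C,\ x\in O(c)\},$$
an open neighborhood of $A_j(x)$. Choose an open $V(x)$ with $A_q(x)\subset V(x)\subset U'_q(x)$ such that maps $S^{q-1}\to V(x)$ extend over the $q$-ball within $U'_q(x)$.

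Apply the induction hypothesis with the sets $B(x,\delta)$ and $U'_j(x)\cap V(x)$, $j<q$. It gives $P$, a map $f$ on $P^{q-1}$, and a point $x_\tau\in W$ for each simplex $\tau$. If $\dim\tau=q$, then $f(\partial\tau)\subset V(x_\tau)$, so we may extend $f$ over $\tau$ within $U'_q(x_\tau)$. For $q=0$ this means choosing a point of $U'_0(x_\tau)$.

Given $\sigma$, take $c\in C$ with $B(x_\sigma,2\delta)\subset O(c)$. Every face $\tau$ of $\sigma$ has $|x_\tau-x_\sigma|<2\delta$, so $U'_j(x_\tau)\subset U_j(c)$ for all $j$. Together with $V(x_\sigma)\subset U'_q(x_\sigma)$, this gives (2). □

LEMMA 3. *Let $F$ be admissible and $(K,\phi)$ regular. If (1) has no solution, there is a continuous $g\colon X\times Y\to X$ such that $g(x,y)\ne x$ whenever $y\in F(x)$.*

PROOF. The graph $\Gamma$ of $F$ and the set $W=\{x:x\in K(x)\}$ are closed. For $(x,y)\in\Gamma$ choose $z\in K(x)$, with $\phi(x,y,z)>\gamma$ if $x\in W$. Near $x$ there is a continuous selection $s$ of $K$ with $s(x)=z$. Under the second alternative in (iii), take $s$ constant.

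Choose a neighborhood of $(x,y)$ in $\Gamma$ on which $s$ is defined. If $x\notin W$, make it disjoint from $W\times Y$. If $x\in W$, make $\phi(x',y',s(x'))>\gamma$ hold on it. Combining the selections by a partition of unity gives a continuous $g$ on $\Gamma$ with $g(x,y)\in K(x)$.

If $g(x,y)=x$, then $x\in W$. Hence $x$ is a convex combination of points $z_i$ with $\phi(x,y,z_i)>\gamma$, contrary to (ii). Finally, extend $g$ to $X\times Y$ by Dugundji's theorem. □

For a convex set $A$ and $x\in A$, let $R_A(x)=\bigcup_{t\ge0}t(A-x)$. The finite dimensional case of the next lemma is due to Klee [9].

LEMMA 4. *If $X$ is not a polytope, then $R_X(x)$ fails to be closed for some $x\in X$.*

PROOF. Suppose first that $\dim X=\infty$. Let $(x_i)_{i\ge1}$ be dense in $X$ and put $x=\sum2^{-i}x_i$. Then $\pm(x_i-x)\in R_X(x)$ for every $i$, so the closure of $R_X(x)$ is an infinite dimensional Banach space. By Baire's theorem it differs from the $\sigma$-compact set $R_X(x)$.

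Now let $\dim X<\infty$ and suppose all these cones are closed. We show by induction on the dimension that $X$ is a polytope. Fix $x$, and let $L$ be the lineality space of $C=R_X(x)$. If $C\ne L$, the pointed cone $C\cap L^\perp$ has a compact base $B=C\cap A$, where $A$ is an affine subspace and $\dim B<\dim X$. For $b\in B$ and small $\varepsilon>0$,
$$R_B(b)=(C+\mathbb Rb)\cap(A-b)=R_X(x+\varepsilon b)\cap(A-b),$$
which is closed. So $B$ is a polytope.

In either case $C$ is finitely generated, and therefore $X-x$ contains a neighborhood of $0$ in $C$. It follows that $x+2(x'-x)\in X$ for all $x'\in X$ near $x$, so $x$ is not an accumulation point of extreme points. By compactness, $X$ has finitely many extreme points. □

LEMMA 5. *Let $d=k+2$, $\lambda>0$, $0\in X$, and $Y=M\times\mathbb R^d$, where $M$ is a normed space. Let $u\colon E\to\mathbb R^d$ be bounded and linear, let $X_0=\{x\in X:u(x)=0,\ x\ne0\}$, and let $v\colon X_0\to M$ be continuous. For $b\in M$ put*
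$$B_b=\{(b,w):|w|\le\lambda(1+\|b\|)\},\qquad S_b=\{(tb,w):0\le t\le1,\ |w|=\lambda(1+t\|b\|)\}.$$
*Then the correspondence*
$$F(x)=\begin{cases}Y&\text{if }x=0,\\ B_{v(x)}\cup S_{v(x)}&\text{if }x\in X_0,\\ \{(0,\lambda u(x)/|u(x)|)\}&\text{if }u(x)\ne0\end{cases}$$
*is admissible and satisfies $(T_k)$. Moreover, if $x\ne0$ and $(b,w)\in F(x)$, then at least one of the following holds:*

(α) $x\in X_0$ *and* $b=v(x)$;

(β) $|w|=\lambda(1+\|b\|)$ *and* $\langle w,u(x)\rangle\ge0$.

PROOF. For $b\ne0$, the compact set $B_b\cup S_b$ is a cup with bottom $B_b$, side $S_b$ and rim $S_0$. Increasing $t$ to $1$ deforms it onto its convex bottom. For $b=0$ it is the ball $B_0$. So all values are closed and contractible.

Upper semi-continuity is clear at $0$ and on the open set where $u(x)\ne0$. Along $X_0$ the cups vary continuously in the Hausdorff metric. Each cup also contains $S_0$, and hence every value taken where $u(x)\neq0$. Thus $F$ is u.s.c. at the points of $X_0$ as well.

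Take $D=B_0$. Each $F(x)\cap D$ is a point, the ball $D$, or the $(k+1)$-sphere $S_0$. Lemma 1 gives $(T_k)$. Finally, points of a bottom satisfy (α), and all the remaining points satisfy (β). □

**3. The exact bound for general functions.** We first give the existence theorem and then show that neither of its dimension bounds can be raised.

THEOREM 1. *Suppose that*

(i) *$F$ is admissible and satisfies $(T_k)$;*

(ii) *$(K,\phi)$ is regular;*

(iii) $\min\{\dim X,\dim Y\}\le k+2$.

*Then problem (1) has a solution.*

PROOF. Suppose not, and let $g$ be given by Lemma 3.

*Case 1: $n=\dim X\le k+2$.* The existence of $g$ forces $n\ge1$. Identify the affine hull of $X$ with $\mathbb R^n$, let $p\colon\mathbb R^n\to X$ be the nearest point map, and put
$$h(x,y)=x-g(p(x),y).$$

Fix $c\in X$. The open set $\{y:h(c,y)\ne0\}$ contains $F(c)$. By Lemma 1(a), there is an open $V\supset F(c)$ on which $h(c,\cdot)$ is null-homotopic as a map into $\mathbb R^n\setminus\{0\}$. Since $G(c)$ is compact, there are an open ball $O(c)$ centered at $c$ and an open set $U(c)$, with $G(c)\subset U(c)\subset V$, such that $h$ has no zero on $O(c)\times U(c)$. Shrinking the ball to its center shows that
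$$h\colon O(c)\times U(c)\to\mathbb R^n\setminus\{0\}\quad\text{is null-homotopic.}\tag{3}$$

Apply Lemma 2 with $W=X$, $q=n-1$, $A_j=G$ and $U_j=U$. This is allowed because $n-2\le k$. By (2) and (3), the map $x\mapsto h(x,f(x))$ sends $P^{n-1}$ into $\mathbb R^n\setminus\{0\}$ and is null-homotopic on the boundary of each $n$-simplex. It therefore extends to a map $\tilde h\colon|P|\to\mathbb R^n\setminus\{0\}$.

Let $\Omega=\operatorname{int}|P|$ and fix $x_1\in X$. For $x\in\partial\Omega$ we have $x\notin X$ and $x-\tilde h(x)\in X$. Hence the linear homotopy from $\tilde h(x)$ to $x-x_1$ has no zero on $\partial\Omega$. Thus $\deg(\tilde h,\Omega,0)=1$, although $\tilde h$ has no zero. This is a contradiction.

*Case 2: $m=\dim Y\le k+2$.* We claim that each $G(x)$ is acyclic. This is clear if $m=0$. Otherwise regard $Y$ as a subset of $\mathbb R^m$. The reduced cohomology of $G(x)$ vanishes in degrees at most $m-2$ by $(T_k)$, and in degrees at least $m$ because $G(x)$ is compact in $\mathbb R^m$. By Alexander duality, it remains to show that $\mathbb R^m\setminus G(x)$ has no bounded component.

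Let $b$ lie in such a component. Then $b\in\operatorname{co}G(x)\subset D$, so $b\notin F(x)$. As $F(x)$ is contractible, the map $y\mapsto y-b$ from $G(x)$ to $\mathbb R^m\setminus\{0\}$ is null-homotopic. This contradicts Borsuk's separation theorem, by which that map is essential when $b$ lies in a bounded component. The claim follows.

By the Eilenberg–Montgomery theorem, the correspondence $(x,y)\mapsto\{g(x,y)\}\times G(x)$ has a fixed point in $X\times D$. This contradicts the choice of $g$. □

THEOREM 2. *Let $\dim X\ge k+3$ and $Y=\mathbb R^{k+3}$. There are an admissible $F$ satisfying $(T_k)$ and a continuous $\theta\colon X\times Y\to E'$, affine in each variable, such that the GVLIP with $\pi(z,x)=z-x$ has no solution.*

PROOF. Let $d=k+2$. Assume first that $X$ lies in $\mathbb R\times\mathbb R^d$ and contains the unit ball. Write $x=(s,u)$ and $y=(b,w)$ in $\mathbb R\times\mathbb R^d$. Apply Lemma 5 with
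$$M=\mathbb R,\qquad v(s,0)=2/|s|,\qquad\lambda>\max_X|s|,$$
and put
$$\theta(x,y)=(bs-1,\ w).\tag{4}$$
For each $y\in F(x)$ we exhibit $z\in X$ with $\langle\theta(x,y),z-x\rangle<0$.

If $x=0$, take $z=(1,0)$, which gives $-1$. In case (α), take $z=0$, which gives $s-2|s|<0$. In case (β), note that $b\ge0$ and take $z=(0,-w/|w|)$. Then
$$\langle\theta(x,y),z-x\rangle=s-bs^2-|w|-\langle w,u\rangle\le s-\lambda<0.$$

For general $X$, there is a continuous affine map $\Lambda\colon E\to\mathbb R^{d+1}$ such that $\Lambda(X)$ contains the unit ball. Let $L$ be its linear part. Construct $F$ and $\theta$ on $\Lambda(X)$, and use $F(\Lambda x)$ and $L^*\theta(\Lambda x,y)$ on $X$. A solution on $X$ would be carried by $\Lambda$ to a solution on $\Lambda(X)$. □

REMARK 1. Let $k=-1$, $X=[-1,1]^2$ and $\lambda=2$. Then $F(0,0)=\mathbb R^2$, and $F(s,u)=\{(0,2\operatorname{sgn}u)\}$ for $u\ne0$. For $s\ne0$, the value $F(s,0)$ is the polygonal arc with successive vertices
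$$(0,-2),\quad(b,-2-2b),\quad(b,2+2b),\quad(0,2),\qquad b=2/|s|.$$
Every value meets $D=\{0\}\times[-2,2]$. With $K\equiv X$, with $\theta$ as in (4), and with Tian's sets $C$ and $Z$ both equal to $X$, all hypotheses of Theorems 3 and 6 of [16] hold in their contractible valued versions. Those versions are therefore false. The example does not bear on the convex valued versions, or on the theorems of [16] in which $Y$ is compact.

The correspondence of Lemma 5 is not l.s.c. The next result shows that assuming continuity would not raise the bound in Theorem 1.

PROPOSITION 1. *Let $n=k+3$, let $X$ be the unit ball of $\mathbb R^n$, and let $Y=\mathbb R^n$. There are a continuous admissible $F$ satisfying $(T_k)$ and a continuous $\theta$ such that the GVLIP with $\pi(z,x)=z-x$ has no solution.*

PROOF. Fix a unit vector $e$ and put $\theta(x,y)=|x|y-e$. Let $F(0)=\mathbb R^n$, and for $x\ne0$ let
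$$F(x)=\left\{\frac e{|x|}+\rho\omega:\ \frac12\le\rho\le\frac2{|x|},\ \ |\omega|=1,\ \ \angle(\omega,-x)\ge\frac{|x|^2}4\right\}.$$
This set is homeomorphic to the product of an interval and a closed spherical cap, and it varies continuously in the Hausdorff metric. Any fixed $y$ is within distance $|x|/2$ of $F(x)$ for all small $x\neq0$. Thus $F$ is continuous and admissible.

At a solution, $\theta(x,y)$ would be a nonnegative multiple of $-x$. But it equals $-e$ when $x=0$, and it equals $|x|\rho\omega$ otherwise. So there is no solution.

Let $D=\{y:|y|\le1/2\}$ and $x\ne0$. All points of $D$ are at distance between $1/2$ and $2/|x|$ from $e/|x|$. Hence $F(x)\cap D$ is a union of chords of $D$ lying on rays from $e/|x|$. Shrinking the chords to their midpoints shows that it is homotopy equivalent to the set $\Sigma$ of their directions.

The set $\Sigma$ is a closed cap of radius $\arcsin(|x|/2)$ minus an open cap of the smaller radius $|x|^2/4$, so it is nonempty. If the open cap lies in the closed one, $\Sigma$ deforms onto an $(n-2)$-sphere. Otherwise, project stereographically from a point of the open cap outside the closed one. This turns $\Sigma$ into an intersection of two closed balls. In both cases $F(x)\cap D$ is $k$-connected. Being compact and semialgebraic, it is a neighborhood retract, and Lemma 1(b) gives $(T_k)$. □

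**4. The exact bounds for the GQVIP and the GVIP.** When $\theta(x,y)=y$ and $\pi(z,x)=z-x$, one more dimension can be gained.

THEOREM 3. *Let $Y\subset E'$. Suppose that*

(i) *$F$ is admissible and satisfies $(T_k)$;*

(ii) *$K$ is continuous with nonempty closed convex values;*

(iii) $\dim X\le k+3$.

*Then the GQVIP has a solution.*

PROOF. We may assume $n=\dim X\ge1$. Identify the affine hull of $X$ with $\mathbb R^n$, and let $\bar y\in\mathbb R^n$ represent the action of $y\in E'$ on differences of points of $X$. Let $p$ be the nearest point map onto $X$.

For $x\in\mathbb R^n$, let $\hat x$ be the point of $K(p(x))$ nearest to $x$, and put $r(x)=x-\hat x$. The map $r$ is continuous, and its zero set is $W=\{x\in X:x\in K(x)\}$. Since $\hat x$ is bounded, $r$ has degree one on large balls. Hence $W\neq\varnothing$ and, by excision,
$$\deg(r,\Omega,0)=1\quad\text{for every bounded open }\Omega\supset W.\tag{5}$$

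For $c\in W$ define the closed convex cone
$$N(c)=\{\xi\in\mathbb R^n:\langle\xi,z-c\rangle\ge0\ \text{ for all }z\in K(c)\}.$$
Suppose there is no solution. Then $F(c)$ lies in the open set $U(c)=\{y\in Y:\bar y\notin N(c)\}$. Since $G(c)$ is compact, there is $\eta_c\in(0,1)$ such that $G(c)$ lies in the open set
$$U'(c)=\{y\in Y:\operatorname{dist}(\bar y,N(c))>\eta_c|\bar y|\}.$$

For $x\notin W$ let $\nu(x)=-r(x)/|r(x)|$. We have $\langle\nu(x),z-\hat x\rangle\ge0$ for all $z\in K(p(x))$. Since $K$ is l.s.c., every cluster point of $\nu(x)$ as $x\to c$ belongs to $N(c)$. So there is an open $O(c)\ni c$ with
$$\operatorname{dist}(\nu(x),N(c))<\eta_c/2\qquad\text{for }x\in O(c)\setminus W.$$
For such $x$, let $\nu_1(x)$ be the projection of $\nu(x)$ onto $N(c)$, and put $\nu_s=(1-s)\nu+s\nu_1$ for $0\le s\le1$. These maps depend on $c$. They satisfy $|\nu_s|>1/2$ and $\operatorname{dist}(\nu_s,N(c))<\eta_c|\nu_s|$. Therefore
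$$\bar y\ \text{ is not a nonnegative multiple of }\nu_s(x)\quad\text{if }y\in U'(c),\ x\in O(c)\setminus W.\tag{6}$$

Apply Lemma 2 with $q=n$. Take $(A_j,U_j)=(G,U')$ for $j\le n-2$, which is allowed because $n-3\le k$. Take $(A_j,U_j)=(F,U)$ for $j=n-1,n$, which is allowed by Lemma 1(a). Put $\Omega=\operatorname{int}|P|$ and $a(x)=\overline{f(x)}$. Each $N(c)$ contains $0$, so $a$ has no zero on $|P|$, and $\deg(a,\Omega,0)=0$. We contradict (5) by showing that $a$ and $-\nu=r/|r|$ are homotopic as maps $\partial\Omega\to\mathbb R^n\setminus\{0\}$.

The set $\partial\Omega$ is a subcomplex of dimension at most $n-1$, disjoint from $W$. On its simplices of dimension at most $n-2$, use the homotopy
$$H_0(x,t)=(1-t)a(x)-t\nu(x),$$
which has no zero by (2) and (6). Now let $\sigma\subset\partial\Omega$ be an $(n-1)$-simplex, let $c$ be as in (2), and define
$$H_s(x,t)=(1-t)a(x)-t\nu_s(x)\qquad\text{on }\sigma\times[0,1].$$
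By (6), no $H_s$ vanishes on $\partial\sigma\times[0,1]$, and clearly none vanishes on $\sigma\times\{0,1\}$. Moreover, $H_1$ has no zero anywhere on $\sigma\times[0,1]$, since $a(x)\notin N(c)$ while $\nu_1(x)\in N(c)\setminus\{0\}$.

Thus the restriction of $H_0$ to the boundary of the cell $\sigma\times[0,1]$ is null-homotopic in $\mathbb R^n\setminus\{0\}$, and so it extends over the cell without zeros. These extensions together give the required homotopy. □

On a polytope the approximation lemma suffices by itself, and no truncation condition is needed.

PROPOSITION 2. *If $X$ is a polytope, $Y\subset E'$ and $F$ is admissible, then the GVIP has a solution.*

PROOF. Keep the preceding notation, with $K\equiv X$, and suppose there is no solution. Each $c\in X$ has a neighborhood $O(c)$ that meets only those facets which contain $c$. Hence $N(x)\subset N(c)$ for $x\in O(c)\cap X$. Lemma 2, with $q=n$, $A_j=F$ and $U_j=U$, gives a continuous $a\colon X\to\mathbb R^n$ with $a(x)\notin N(x)$ for all $x$. But the variational inequality of a continuous map on a compact convex subset of $\mathbb R^n$ always has a solution (Hartman and Stampacchia [8]). □

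THEOREM 4. *Suppose that $\dim X\ge k+4$ and $X$ is not a polytope. Then there are a closed hyperplane $Y\subset E'$ and an admissible $F\colon X\to2^Y$ satisfying $(T_k)$ for which the GVIP has no solution.*

PROOF. By Lemma 4 and a translation, we may assume that $0\in X$ and that some vector $e\notin R_X(0)$ lies in the closure of $R_X(0)$. Put
$$Y=\{y\in E':\langle y,e\rangle=-1\},$$
and fix $a\in Y$.

Let $d=k+2$. Since $\dim X\ge d+2$, there are $z_0,\dots,z_d\in X$ such that $e,z_0,\dots,z_d$ are linearly independent. Choose a bounded linear $u\colon E\to\mathbb R^d$ such that $u(e)=0$ and $u(z_0),\dots,u(z_d)$ are the vertices of a simplex containing the unit ball. Let $M\subset E'$ be the annihilator of $\{e,z_1,\dots,z_d\}$. Since $u(z_1),\dots,u(z_d)$ is a basis of $\mathbb R^d$, the map
$$(b,w)\mapsto a+b+\langle w,u(\cdot)\rangle$$
is an affine homeomorphism of $M\times\mathbb R^d$ onto $Y$. We identify these two sets.

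Let $x\in X_0$. Since $x$ is not a nonnegative multiple of $e$, some $y\in Y$ has $\langle y,x\rangle>0$. As $u(x)=0$, this means that $\langle a+b,x\rangle>0$ for some $b\in M$. This inequality is open in $x$ and convex in $b$. A partition of unity therefore gives a continuous $v\colon X_0\to M$ with
$$\langle a+v(x),x\rangle>0\qquad\text{for all }x\in X_0.\tag{7}$$

Let $\Delta$ be the diameter of $X$, and take $F$ from Lemma 5 with $\lambda>\Delta\max\{1,\|a\|\}$. For $y=(b,w)\in F(x)$ we find $z\in X$ with $\langle y,z-x\rangle<0$.

If $x=0$, such a $z$ exists because $\langle y,e\rangle=-1$ and $e$ is in the closure of $R_X(0)$. In case (α), take $z=0$ and use (7). In case (β), choose $z\in X$ with $u(z)=-w/|w|$. Then
$$\langle y,z-x\rangle\le(\|a\|+\|b\|)\Delta-|w|-\langle w,u(x)\rangle\le(\|a\|+\|b\|)\Delta-\lambda(1+\|b\|)<0.\quad\square$$

We can now prove the classification stated in the introduction.

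COROLLARY 1. *Fix $X$ and $k$. Let $Y$ vary, let $F$ range over the admissible correspondences satisfying $(T_k)$, and let $(K,\phi)$ range over the regular pairs of the relevant form.*

(a) *Each of problem (1), the GQVLIP and the GVLIP is always solvable if and only if $\dim X\le k+2$.*

(b) *The GQVIP is always solvable if and only if $\dim X\le k+3$.*

(c) *The GVIP is always solvable if and only if $\dim X\le k+3$ or $X$ is a polytope.*

PROOF. In our counterexamples $K$ is constant, and $\phi$ is continuous, affine in $z$ and zero at $z=x$. So the pairs are regular. Part (a) follows from Theorems 1 and 2. Part (c) follows from Theorems 3 and 4 and Proposition 2. Sufficiency in (b) is Theorem 3.

If $\dim X\ge k+4$, then $X$ contains a $(k+4)$-dimensional ellipsoid $X'$. Take the correspondence given by Theorem 4 on $X'$, compose it with a retraction of $X$ onto $X'$, and set $K\equiv X'$. The resulting GQVIP has no solution. □

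REMARK 2. For $k=-1$ we obtain the exact scope of Tian's truncation condition. It guarantees a solution of the GQVLIP only when $X$ is a point or a segment. It guarantees a solution of the GQVIP in the plane, but it fails even for the GVIP on a ball in $\mathbb R^3$.

REMARK 3. Theorems 1 and 3 cannot be deduced from the properties of $G$ alone. On the unit ball of $\mathbb R^{k+2}$, let $G(x)=\{x/|x|\}$ for $x\ne0$, and let $G(0)$ be the unit sphere. This correspondence is u.s.c. with compact $UV^k$ values, and its GVIP has no solution.

**5. Application to generalized abstract economies.** Consider a generalized abstract economy, as in [16, §5.2], with finitely many agents. Agent $i$ has a nonempty compact convex strategy set $X_i$ in a Euclidean space. With $X=\prod_iX_i$, the agent also has a constraint $K_i\colon X\to2^{X_i}$ and a payoff $\psi_i\colon X\times Y\to\mathbb R$. The auxiliary actions are constrained by $y\in F(x)$. An *equilibrium* is a pair $(x^*,y^*)$ with $y^*\in F(x^*)$ such that each $x_i^*$ maximizes $\psi_i(x^*_{-i},\cdot\,,y^*)$ over $K_i(x^*)$.

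THEOREM 5. *Suppose that*

(i) *$F$ is admissible and satisfies $(T_k)$;*

(ii) *each $K_i$ is continuous with nonempty closed convex values;*

(iii) *each $\psi_i$ is continuous, and concave in $x_i$.*

*If $\sum_i\dim X_i\le k+2$, an equilibrium exists. On the other hand, there is an economy satisfying (i)–(iii), with $k+3$ agents, $K_i\equiv X_i=[-1,1]$ and polynomial payoffs, that has no equilibrium.*

PROOF. For existence, apply Theorem 1 with $\gamma=0$, $K=\prod_iK_i$ and
$$\phi(x,y,z)=\sum_i\big[\psi_i(x_{-i},z_i,y)-\psi_i(x,y)\big].$$
This function is continuous, concave in $z$ and zero at $z=x$. Letting $z$ differ from $x^*$ in one agent's strategy shows that a solution of (1) is an equilibrium.

For the second assertion, let $d=k+2$ and take the correspondence from the first part of the proof of Theorem 2 on $X=[-1,1]^{d+1}$. Replace $Y$ and $F(0)$ by $[0,\infty)\times\mathbb R^d$. This set contains all the other values, so (i) still holds. Agent $0$ chooses $s$ and holds all the auxiliary actions $(b,w)$, and agent $i\ge1$ chooses $u_i$. Put
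$$\psi_0=s-\tfrac12bs^2,\qquad\psi_i=-w_iu_i\quad(1\le i\le d).$$
These payoffs satisfy (iii). At an equilibrium, the sum of the agents' first-order conditions would give a solution of the GVLIP with $\theta$ as in (4). The proof of Theorem 2 shows that there is none. □
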